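# A Short Proof of Uniform Consistency for Delta-sequence Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Nolan and Marron (1989) proved that the random error of a delta-sequence density estimator vanishes almost surely, uniformly over location and over smoothing parameters $\lambda\ge\alpha_n$ with $n\alpha_n/\log n\to\infty$. Their theorem assumes two boundedness conditions and polynomial bracketing or covering numbers. We give a short proof under the same assumptions, with the usual convention that suprema are measurable. The idea is to work with the product $\prod_i(1+g(\xi_i)-Pg)$ in place of the empirical average. One computation then handles both brackets and covers, and no concentration inequality is needed. The proof also gives the rate $(\log n/n\alpha_n)^{1/2}$.

## 1. Introduction

A delta-sequence estimator of a density is the sample average of a function that depends on a location and a smoothing parameter (Földes and Révész, 1974; Walter and Blum, 1979). Kernel, histogram and orthogonal series estimators all have this form. In practice the smoothing parameter is chosen from the data, and it may change with location. Theorem 1 of Nolan and Marron (1989) accommodates such choices by controlling the random error over a whole range of parameters at once. It applies to suitably bounded families with polynomial bracketing numbers, or with polynomial empirical covering numbers.

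The difficulty is one of scale. After normalization the functions being averaged have means of order $\lambda$, so their deviations must be measured relative to $\lambda$. Nolan and Marron pass to a ratio and argue separately under the two hypotheses. For brackets they use Bernstein's inequality. For covers they outline an argument of Pollard, which symmetrizes a tail probability and then applies Hoeffding's inequality. See Haussler (1992) and Pollard (1995) for complete ratio inequalities of this kind, and Einmahl and Mason (2005) for sharp rates in the kernel case, obtained from Talagrand's inequality.

The shortest arguments known to us are more recent. Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016) replace the ratio by a subtracted offset. Portier (2026), who treats classes with VC subgraphs and applies them to kernel estimators, symmetrizes a convex function of the ratio. Each approach needs a symmetrization inequality adapted to its normalization, followed by a sub-Gaussian bound for random signs. When the class is replaced by a cover, the normalization has to be approximated as well. Brackets are left to a separate argument.

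Our method is to bound the expected supremum of
$$\prod_{i=1}^n\bigl(1+g(\xi_i)-Pg\bigr).$$
We keep the second sample and the exchange of observations that go back to Vapnik and Chervonenkis (1971). But the product is affine in each factor, so for a fixed $g$ the two estimates above become identities. Replacing $Pg$ by a fresh observation leaves the conditional mean unchanged, and the average over all exchanges is exactly one. Both brackets and covers then reduce to the rule for the mean of a product of independent variables. There is no ratio or offset to carry along: the correct scale appears at the end, on taking a logarithm.

The product itself is familiar. It is the gambler's wealth in Waudby-Smith and Ramdas (2020). Jang, Jun, Kuzborskij and Orabona (2023) combine it with the inequality $\log(1+z)\ge z-z^2$, as we do, but obtain uniformity from a fixed prior on the class. Its two-sample version is used for testing by Shekhar and Ramdas (2021). Its expected supremum is a Shtarkov integral (Shtarkov, 1987; Grünwald and Mehta, 2017), and bounding likelihood ratios by upper brackets is standard (Wong and Shen, 1995). An exact average over signs also occurs in Portier's treatment of the sets that contain no observation. The step we have not seen elsewhere is to symmetrize the product itself, and so bound its supremum by a covering number.

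Notation is set in Sect. 2, and the theorem is stated in Sect. 3. Two illustrations follow in Sect. 4. The proof, in Sect. 5, is self-contained.

## 2. Delta-sequence Estimators

Let $\xi_1,\xi_2,\ldots$ be independent, with common distribution $P$ and density $p$ on $\mathbf R^d$. Write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{i\le n}f(\xi_i)$. Given a family $\Delta=\{\delta_{\lambda,x}:\lambda>0,\ x\in\mathbf R^d\}$ of measurable functions, the estimator and its mean are
$$\hat p_\lambda(x)=P_n\delta_{\lambda,x},\qquad p_\lambda(x)=P\delta_{\lambda,x}.$$
Restricting $\lambda$ or $x$ to a subset changes nothing below. Two standard families are the following.

(2.1) Kernel estimators. Here $\delta_{\lambda,x}(y)=\lambda^{-1}K(|x-y|/\lambda^{1/d})$, with $\int K(|z|)\,dz=1$.

(2.2) Histogram estimators. Here $d=1$, and $\lambda\delta_{\lambda,x}$ is the indicator of the interval $[j\lambda,(j+1)\lambda)$ that contains $x$.

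## 3. Statement of Results

For $0<\alpha_n\le\beta_n$, let $\Delta_n$ be the part of $\Delta$ with $\alpha_n\le\lambda\le\beta_n$.

An *$\varepsilon$-bracket* is a pair of measurable functions $l\le u$ with $P(u-l)\le\varepsilon$. It contains $f$ if $l\le f\le u$. An *$\varepsilon$-cover* of a class in $L^1(P_n)$ is a set of functions such that every $f$ in the class satisfies $P_n|f-h|\le\varepsilon$ for some $h$ in the set. For the normalized class $\{\lambda\delta_{\lambda,x}\}$, let $\#B(\varepsilon)$ be the least number of $\varepsilon$-brackets that contain all its members. Let $\#\Delta(\varepsilon,P_n)$ be the least size of an $\varepsilon$-cover of the same class.

We follow two conventions of Nolan and Marron. First, the bound on covering numbers in (iv) below is a constant one, free of $n$ and of the sample. Second, suprema over the class are taken to be measurable. This is tacit in their paper, and we need it only for covers. It holds, after completing the probability space, whenever $\delta_{\lambda,x}(y)$ is Borel in $(\lambda,x,y)$; see Pollard (1984, Appendix C).

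**(1) Theorem.** *Let $p$ be a bounded density on $\mathbf R^d$. Suppose that*

(i) $n\alpha_n/\log n\to\infty$;

(ii) $P|\delta_{\lambda,x}|\le C$ *for all $\lambda,x$;*

(iii) $|\lambda\delta_{\lambda,x}(y)|\le M$ *for all $\lambda,x,y$;*

(iv) *either* $\log\#B(\varepsilon)=O(\log\varepsilon^{-1})$ *or* $\log\#\Delta(\varepsilon,P_n)=O(\log\varepsilon^{-1})$, *as $\varepsilon\to0$.*

*Then*
$$\sup_{\Delta_n}|\hat p_\lambda(x)-p_\lambda(x)|\to0\quad\textit{almost surely.}$$
*More precisely, take $M\ge1$, and take $V>0$ such that the number in* (iv) *is at most $\varepsilon^{-V}$ for all small $\varepsilon$. Then, almost surely, for all large $n$,*
$$\sup_{\lambda\ge\alpha_n}\sup_x|\hat p_\lambda(x)-p_\lambda(x)|\le4\bigl(C+(2V+2)M\bigr)\sqrt{\frac{\log n}{n\alpha_n}}.$$

The first assertion is the theorem of Nolan and Marron. The functions $\delta_{\lambda,x}$ may take both signs. Boundedness of $p$ is not used in the proof; its role is to help verify (ii). The triangle inequality gives the usual consequence for automatic and location-adaptive smoothing.

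**(2) Corollary.** *In addition to the conditions of Theorem 1, suppose that $\sup_{\Delta_n}|p_\lambda(x)-p(x)|\to0$. Let $\hat\lambda_n(x)$ be random and suppose that, almost surely, for all large $n$, it lies in $[\alpha_n,\beta_n]$ for every $x$. Then*
$$\sup_x|\hat p_{\hat\lambda_n(x)}(x)-p(x)|\to0\quad\textit{almost surely.}$$

## 4. Examples

These two examples, both treated by Nolan and Marron, illustrate the two forms of (iv). In each, if $p$ is uniformly continuous and $\beta_n\to0$, the bias condition of Corollary 2 also holds.

### *4.1. Kernel Estimators*

In (2.1), let $K$ have bounded variation, with $\int|K(|z|)|\,dz<\infty$. Conditions (ii) and (iii) hold with $C=\sup p\cdot\int|K(|z|)|\,dz$ and $M=\max(1,\sup|K|)$. By Lemma 22 of Nolan and Pollard (1987), there are constants $A$ and $v$ such that, for every probability measure $Q$ and $0<\varepsilon\le1$, the functions $y\mapsto K(|x-y|/h)$ have an $\varepsilon$-cover in $L^1(Q)$ of size at most $A\varepsilon^{-v}$. This gives the covering form of (iv).

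### *4.2. Histogram Estimators*

In (2.2), take $C=\sup p$ and $M=1$. Divide the line into $k=\lceil2/\varepsilon\rceil$ intervals of probability $1/k$, called cells. Any bin lies between the union of the cells that it meets and the same union with its end cells removed. This produces at most $k^2$ brackets of size at most $\varepsilon$, which gives the bracketing form of (iv).

## 5. Proof of Theorem 1

**(3) Lemma.** *Let $G$ be a class of measurable functions with $|g|\le\frac12$, and put $\varepsilon=1/(2n^2)$. Suppose either that $G$ is contained in at most $N$ $\varepsilon$-brackets, or that $G$ almost surely has an $\varepsilon$-cover in $L^1(P_{2n})$ of size at most $N$. Then*
$$\mathbf E\sup_{g\in G}\prod_{i=1}^n\bigl(1+g(\xi_i)-Pg\bigr)\le eN.$$

*Proof.* Suppose that, for each of at most $N$ indices $j$, the variables $Y_{1j},\ldots,Y_{nj}$ are nonnegative and independent, with means at most $1+1/n$. Then
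$$\mathbf E\max_j\prod_iY_{ij}\le\sum_j\prod_i\mathbf EY_{ij}\le N(1+1/n)^n\le eN.\tag{5.1}$$
We exhibit such variables under each hypothesis. Brackets and cover elements that approximate no member of $G$ are discarded, so the inequalities below also show that $Y_{ij}\ge0$.

*Brackets.* If $l_j\le g\le u_j$, then
$$0\le1+g(\xi_i)-Pg\le1+u_j(\xi_i)-Pl_j=:Y_{ij}.$$
Since $\mathbf EY_{ij}\le1+\varepsilon$, (5.1) applies.

*Covers.* Put $D_ig=g(\xi_i)-g(\xi_{n+i})$. By independence,
$$\prod_i\bigl(1+g(\xi_i)-Pg\bigr)=\mathbf E\Bigl[\prod_i(1+D_ig)\Bigm|\xi_1,\ldots,\xi_n\Bigr].$$
Exchanging $\xi_i$ with $\xi_{n+i}$ preserves the law of the sample and reverses the sign of $D_i$. Hence, if $\sigma_1,\ldots,\sigma_n$ are independent fair signs, independent of the sample,
$$\mathbf E\sup_g\prod_i\bigl(1+g(\xi_i)-Pg\bigr)\le\mathbf E\sup_g\prod_i(1+D_ig)=\mathbf E\sup_g\prod_i(1+\sigma_iD_ig).$$
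Fix $\xi_1,\ldots,\xi_{2n}$ and a cover $\{h_j\}$. If $P_{2n}|g-h_j|\le\varepsilon$, then $|D_ig-D_ih_j|\le2n\varepsilon=1/n$, and so
$$0\le1+\sigma_iD_ig\le1+1/n+\sigma_iD_ih_j=:Y_{ij}.$$
As functions of the signs, $Y_{1j},\ldots,Y_{nj}$ are independent with mean $1+1/n$. By (5.1), the average of the last supremum over the signs is at most $eN$ for almost every sample. $\square$

*Proof of Theorem 1.* Put $t=(\log n/n\alpha_n)^{1/2}$, which tends to zero by (i). Let $n$ be so large that $t\le\frac12$ and the bound in (iv) applies at $\varepsilon=1/(2n^2)$. Let $F$ consist of the positive and negative parts of the functions $\lambda\delta_{\lambda,x}/M$. By (iii), these take values in $[0,1]$.

The class $G=\{\pm tf:f\in F\}$ is the union of the images of $\{\lambda\delta_{\lambda,x}\}$ under the four maps $z\mapsto\pm tz^+/M$ and $z\mapsto\pm tz^-/M$. Each map is monotone and does not increase distances, so it carries $\varepsilon$-brackets to $\varepsilon$-brackets and $\varepsilon$-covers to $\varepsilon$-covers. Lemma 3 therefore applies with $N=4(2n^2)^V$.

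Put $L=2V+2$. By Markov's inequality, the supremum in the lemma exceeds $n^L$ with probability $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely, for all large $n$,
$$\frac1n\sum_{i=1}^n\log\bigl(1\pm t(f(\xi_i)-Pf)\bigr)\le\frac{L\log n}{n}=L\alpha_nt^2\tag{5.2}$$
for every $f\in F$ and both signs.

Fix $f$, put $r=|P_nf-Pf|$, and use in (5.2) the sign of $P_nf-Pf$. We have $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $(f-Pf)^2\le|f-Pf|\le f+Pf$. Since also $P_nf+Pf\le r+2Pf$ and $t\le\frac12$,
$$L\alpha_nt^2\ \ge\ tr-t^2(P_nf+Pf)\ \ge\ \tfrac12tr-2t^2Pf.$$
Thus $r\le2t(2Pf+L\alpha_n)$. Add this bound for the two parts of $\lambda\delta_{\lambda,x}/M$, and multiply by $M/\lambda$. For every $x$ and every $\lambda\ge\alpha_n$, condition (ii) gives
$$|\hat p_\lambda(x)-p_\lambda(x)|\le4t\bigl(P|\delta_{\lambda,x}|+LM\alpha_n/\lambda\bigr)\le4(C+LM)\,t.\qquad\square$$
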